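# MINIMAX RATES FOR PREDICTING MIXING SYMMETRIC STABLE TIME SERIES FROM TWO OR MORE LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a stationary symmetric $\alpha$-stable time series of unknown form can be predicted from $p\ge2$ lagged values. The series is assumed nondegenerate and geometrically strong mixing. For $1<\alpha<2$, the minimax excess of mean absolute prediction error over that of the true conditional median is of order $n^{-(\alpha-1)/(\alpha+p-1)}$. If the spectral measure has dimension at most $k\le p-1$, in an entropy sense, the order improves to $n^{-(\alpha-1)/(\alpha+k)}$, whatever the number of lags. These orders are exact when the $\rho$-mixing coefficients are also summable, and otherwise hold up to a factor $(\log n)^2$. They are attained by one least-absolute-deviations predictor, which smooths over long radial cells and uses neither $\alpha$ nor $k$. No smoothness of the conditional median is assumed. Predictors that use windows of bounded width, with a fixed rule for empty windows, lose a power of $n$. For a range of power losses the results extend to all $0<\alpha<2$.

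**Keywords.** Adaptive estimation, conditional median, curse of dimensionality, heavy tail, least absolute deviations, minimax rate, prediction, spectral measure, stable process, strong mixing.

**Short title.** Minimax prediction of stable series

## 1 Introduction

Suppose that we must forecast a time series with infinite variance, and are unwilling to assume a linear model. Hall, Peng and Yao (2002) proposed estimating the conditional median by local least absolute deviations. They showed that, at a fixed value $x$ of the lagged observations, the orders of bias and variance are unaffected by the weight of the tails. A forecaster, however, does not choose $x$. The forecast is made at whatever value the series has just taken, and the most costly errors occur when that value is extreme. How small can the resulting prediction error be made?

We answer this question for mixing symmetric stable series, which are the infinite-variance counterparts of mixing Gaussian series. For a Gaussian series the conditional median is linear, and only $p$ coefficients need be estimated to predict from $p$ lags. For a stable series of index $\alpha<2$ it is generally nonlinear. It depends on the spectral measure, an infinite-dimensional parameter which records the patterns that large shocks trace out in the series.

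Let $p\ge2$ and $1<\alpha<2$, and measure a predictor by the amount by which its mean absolute error exceeds that of the true conditional median. Under nondegeneracy, geometric strong mixing and summable $\rho$-mixing, we prove that the minimax value of this excess is of exact order
$$n^{-(\alpha-1)/\{\alpha+\min(k,\,p-1)\}},$$
where $k\in[0,p]$ bounds the dimension of the spectral measure. Without $\rho$-mixing the same holds up to a factor $(\log n)^2$. Taking $k=p$ places no restriction on the spectral measure, while stable ARMA processes have $k=0$.

Thus the tail index, although absent from the pointwise theory, governs the rate of prediction. There is a curse of dimensionality, even though stable densities are infinitely differentiable. The dimension responsible is that of the family of shock patterns, and once $p\ge k+1$ the exponent does not depend on $p$.

The predictor that attains the rate is based on least absolute deviations, with unconventional neighbourhoods. At distance $R$ from the origin they have length of order $R$ in the radial direction, and width of order 1 in all other directions. On such a cell, after rescaling, every nondegenerate symmetric stable law is uniformly smooth. We also show that a method which looks only a bounded distance from $x$, and follows a fixed rule when it finds no data there, cannot attain the rate.

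Much of the literature on predicting stable processes takes the model as known. Cambanis and Soltani (1984), Cline and Brockwell (1985) and Karcher, Shmileva and Spodarev (2013) studied linear predictors. Gouriéroux and Zakoïan (2017) derived nonlinear predictive distributions for noncausal autoregressions. Fries (2018) showed how, for aggregated stable moving averages, predicting an extreme path amounts to recognising a pattern; our lower bound uses processes of this kind. Davis, Knight and Liu (1992) treated estimation of parametric models, and Dumitrescu, Peignon and Thomas (2026) used neural networks to learn the predictive density implied by a fitted model. At the other extreme, Morvai, Yakowitz and Algoet (1997) gave forecasts that are consistent for general stationary series, without rates.

Rates for nonparametric median regression on bounded sets were obtained by Chaudhuri (1991) and, for time series, by Truong and Stone (1992). For independent data it is known that the tails of the design can slow the global rate; see Kohler, Krzyżak and Walk (2009), Gadat, Klein and Marteau (2016) and Zhao and Lai (2021). Like the last authors, we set the amount of smoothing from a local count. These works postulate smoothness of the regression function and finite noise variance, and do not cover the present problem. Clémençon, Huet and Sabourin (2023) studied prediction from the direction of an extreme covariate, under a limiting tail risk. Bounds for stable densities and their derivatives, under regularity conditions on the spectral measure, are given by Watanabe (2007) and Kaleta and Sztonyk (2015). We need bounds relative to the density itself, and prove them in the Appendix. We know of no published minimax rate for nonparametric prediction of stable series.

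## 2 Definitions and stable models

### 2.1 Conditional medians and excess risk

Let $\{Y_t\}$ be strictly stationary. Fix a horizon $m\ge1$ and a number of lags $p\ge2$, and put
$$X_t=(Y_{t-m-p+1},\ldots,Y_{t-m}),\qquad Z_t=(X_t,Y_t),\qquad d=p+1 .$$
The data are $Z_1,\ldots,Z_n$. Let $Z=(X,Y)$ be a copy of $Z_1$ that is independent of the data, and let $\mu(x)$ be the median of $Y$ given $X=x$.

Write $y^{\langle\delta\rangle}=\mathrm{sgn}(y)|y|^\delta$. As noted by Hall, Peng and Yao (2002, equation (2.1)), the conditional median is optimal for the loss $|y^{\langle\delta\rangle}-a^{\langle\delta\rangle}|$ whenever $E|Y|^\delta<\infty$. We therefore define the excess risk of a predictor $g$ by
$$\mathcal E(g)=E\big|Y^{\langle\delta\rangle}-g(X)^{\langle\delta\rangle}\big|-E\big|Y^{\langle\delta\rangle}-\mu(X)^{\langle\delta\rangle}\big|\ \ge0. \tag{2.1}$$
If $g$ depends on the data, they are held fixed in (2.1). The case $\delta=1$ is that of absolute error.

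### 2.2 Stable series and spectral dimension

We assume throughout that the finite-dimensional distributions of $\{Y_t\}$ are symmetric $\alpha$-stable, with $0<\alpha<2$. Then
$$E\exp(i\theta^TZ)=\exp\Big\{-\int_{\mathbb S}|\theta^Tv|^\alpha\,\Gamma(dv)\Big\},$$
where the spectral measure $\Gamma$ is a finite symmetric measure on the unit sphere $\mathbb S$ of $\mathbb R^d$. We say that $\Gamma$ has dimension at most $k$, with constant $A$, if
$$\sum_{D\in\mathcal D_l}\Gamma(D)^{1/2}\le A\,2^{lk/2}\quad\text{for }l=0,1,\ldots, \tag{2.2}$$
where $\mathcal D_l$ is the partition of $\mathbb R^d$ into dyadic cubes of side $2^{-l}$. This bounds the Rényi entropy of order $\frac12$, and $k$ need not be an integer. By the Cauchy–Schwarz inequality, (2.2) holds for some $A$ if the support of $\Gamma$ meets $O(2^{lk})$ of the cubes.

### 2.3 Examples

(a) *General stable series.* The sphere meets $O(2^{lp})$ cubes, so (2.2) always holds with $k=p$.

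(b) *Linear processes.* Let $Y_t=\sum_{j\in\mathbb Z}c_j\varepsilon_{t-j}$, where the $\varepsilon_t$ are independent standard symmetric stable variables and $\sum|c_j|^{\alpha/2}<\infty$. Then $\Gamma$ is discrete, and the square roots of its masses are summable. Hence we may take $k=0$. The same applies to finite sums of independent processes of this type.

(c) *Mixed moving averages.* Let $Y_t=\sum_{j=0}^{j_0}\int_{[0,1]^k}c_j(w)\,\varepsilon_{t-j}(dw)$, where the $\varepsilon_t$ are independent symmetric stable random measures with Lebesgue control measure. Suppose the $c_j$ are Lipschitz and bounded away from zero. Then $\Gamma$ is carried by finitely many Lipschitz images of $[0,1]^k$, and so has dimension at most $k$.

## 3 Nonparametric prediction

### 3.1 Least absolute deviations on radial cells

We divide $\mathbb R^p$ into cells. Each has a coordinate $u\in[0,1]^p$ and a scale factor $r(u)\in[1,2]$. The central cell is $[-1,1]^p$, with $x=2u-(1,\ldots,1)$ and $r(u)=1$.

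For each $j\ge0$, cut the boundary of $[-2^j,2^j]^p$ into $(p-1)$-dimensional unit cubes. Such a cube consists of the points $x_0+u_2e_2+\cdots+u_pe_p$, where $e_2,\ldots,e_p$ denote the coordinate vectors parallel to it. The associated cell consists of the points
$$x=2^{u_1}(x_0+u_2e_2+\cdots+u_pe_p),\quad u\in[0,1]^p,\qquad\text{with }r(u)=2^{u_1}. \tag{3.1}$$
Apart from their boundaries, which may be allocated arbitrarily, the cells partition $\mathbb R^p$. The cell containing $x$ has volume of order $1+|x|$, and for $R\ge1$ the ball $\{|x|\le R\}$ meets $O(R^{p-1})$ cells.

Let $x$ lie in the cell $Q$ and have coordinate $u$. Let $N$ be the number of $X_i$ in $Q$. If $N=0$, put $\hat\mu(x)=0$. Otherwise, for each $X_i\in Q$ let $U_i$ be its coordinate, and put $W_i=\{Y_i/r(U_i)\}^{\langle\delta\rangle}$. Define
$$s=\big\lceil\{\log_2(2N)\}^{1/2}\big\rceil,\qquad B=\text{the }\lceil N/s\rceil\text{th largest of these }|W_i| .$$
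Consider the functions which, on each dyadic subcube of $[0,1]^p$ of side $2^{-s}$, are polynomials of degree less than $s$ in each variable. Let $K_s$ be the kernel of the orthogonal projection of $L^2[0,1]^p$ onto this space. Let $\hat a(u)$ be the smallest minimiser, over $a\in[-B,B]$, of
$$\sum_{i:\,X_i\in Q}|W_i-a|\,K_s(u,U_i). \tag{3.2}$$
Our predictor is $\hat\mu(x)=r(u)\,\hat a(u)^{\langle1/\delta\rangle}$. Some weights in (3.2) may be negative, but the criterion is piecewise linear, so it need only be evaluated at $\pm B$ and at the $W_i$ between them.

We use the following conditions, in which $A\ge1$ and $k\in[0,p]$ are constants.

(C1) $\Gamma(\mathbb S)\le A$, and $\int|\theta^Tv|^\alpha\,\Gamma(dv)\ge A^{-1}$ for all unit vectors $\theta$.

(C2) The strong mixing coefficients of $\{Z_t\}$ satisfy $\alpha_{\rm mix}(j)\le Ae^{-j/A}$ for $j\ge1$.

(C3) The measure $\Gamma$ satisfies (2.2).

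(C4) The $\rho$-mixing coefficients of $\{Z_t\}$ satisfy $\sum_{j\ge1}\rho(j)\le A$.

**Remark 1:** *The conditions.* Condition (C1) holds for some $A$ unless $Z$ is confined to a hyperplane. Causal, invertible stable ARMA processes satisfy (C2); see Pham and Tran (1985). Finite moving averages, and the processes in example (c), satisfy both (C2) and (C4).

Put $k_*=\min(k,p-1)$.

**Theorem 1.** *Let $p\ge2$, $0<\alpha<2$ and*
$$\frac{\alpha}{\min(2,1+\alpha)}<\delta<\alpha . \tag{3.3}$$
*Under (C1)–(C3), for all $n\ge2$,*
$$E\,\mathcal E(\hat\mu)\le C(\log n)^2\,n^{-(\alpha-\delta)/(\alpha+k_*)},$$
*where $C$ depends only on $\alpha,\delta,p,k$ and $A$. If (C4) also holds, the factor $(\log n)^2$ may be omitted.*

**Remark 2:** *Adaptation.* The predictor depends on the loss, through $\delta$, but not on $\alpha$, $k$ or $A$. The choice $\delta=1$ satisfies (3.3) for every $\alpha\in(1,2)$.

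**Remark 3:** *Origin of the rate.* The following heuristic explains the exponent. A shock of size $R$ has probability about $R^{-\alpha}$. It is seen against a background of size 1, so about $R^{k_*}$ patterns can be distinguished. Each pattern therefore appears about $nR^{-\alpha-k_*}$ times in the sample. When $R$ exceeds $n^{1/(\alpha+k_*)}$ the pattern to be extrapolated is typically new, and such occasions contribute $R^{\delta-\alpha}$ to the risk.

By contrast, (A.6) below shows that values of $X$ in any fixed bounded set contribute $O(n^{-\gamma})$ for every $\gamma<\frac12$. This is of smaller order than the bound in Theorem 1.

### 3.2 Lower bounds

Let $\mathcal P_k(A)$ be the class of stationary symmetric $\alpha$-stable series that satisfy (C1)–(C4). Since stable laws obey an exact scaling relation, one might hope to learn about large shocks from the far more numerous moderate ones. The next theorem shows that this cannot improve the worst-case rate.

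**Theorem 2.** *Let $p\ge2$, $0<\delta<\alpha<2$ and $0\le k\le p$. There exist $A_0=A_0(\alpha,p,m)$ and $c>0$ such that, for $A\ge A_0$ and all sufficiently large $n$,*
$$\inf_{\hat g}\ \sup_{\mathcal P_k(A)}E\,\mathcal E(\hat g)\ge c\,n^{-(\alpha-\delta)/(\alpha+k_*)},$$
*where the infimum is over all predictors constructed from $Z_1,\ldots,Z_n$. Consequently, under (3.3), this is the exact order of the minimax excess risk over $\mathcal P_k(A)$, and $\hat\mu$ attains it.*

Say that $\hat g$ has *window $H$* if there is a nonrandom function $g_0$, possibly depending on $n$, such that $\hat g(x)=g_0(x)$ whenever no $X_i$ lies within distance $H$ of $x$.

**Theorem 3.** *Under the assumptions of Theorem 2, for each fixed $H$ there exists $c>0$ such that, for all sufficiently large $n$, every predictor with window $H$ satisfies*
$$\sup_{\mathcal P_k(A)}E\,\mathcal E(\hat g)\ge c\,n^{-(\alpha-\delta)/(\alpha+k_*+1)} .$$

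**Remark 4:** *Conventional local methods.* Theorem 3 covers local medians and local polynomial fits in $L_1$ or $L_2$, provided the kernel has compact support, the bandwidth is bounded, and a fixed rule is used in empty windows. Such methods pay for at least one extra dimension.

**Remark 5:** *Cases not covered.* When $p=1$ there is no angular variable, and the construction behind Theorem 2 is unavailable. We do not determine the minimax rate in that case. Nor do we treat skewed stable laws, or decide whether a logarithmic factor is needed in the absence of (C4).

## Appendix: Proofs of Theorems

We write $c$ and $C$ for positive constants that depend only on the fixed parameters, and $I$ for an indicator function. By (C1), $P(|Z|>t)\le Ct^{-\alpha}$.

### A.1 *A lemma on stable densities*

Define $\nu(E)=c_\alpha\int_{\mathbb S}\int_0^\infty I(rv\in E)\,r^{-1-\alpha}dr\,\Gamma(dv)$, with $c_\alpha$ chosen so that
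$$\int\{1-e^{-(\theta^Tv)^2/2}\}\,\nu(dv)=\int|\theta^Tv|^\alpha\,\Gamma(dv).$$
For an invertible $d\times d$ matrix $V$, put $\lambda(V)=\nu\{v:|V^{-1}v|>1\}$. Homogeneity and (C1) give
$$\nu\{v:|V^{-1}v|>t\}=\lambda(V)\,t^{-\alpha},\qquad \|V^{-1}\|\le C\lambda(V)^{1/\alpha}. \tag{A.1}$$
Let $\nu^d$ be the product measure on the columns of $V$, restricted to invertible $V$, and define
$$\Phi(z)=\int I\{\lambda(V)\le1,\ |V^{-1}z|\le1\}\,|\det V|^{-1}\,\nu^d(dV).$$

**Lemma.** *Under (C1), $Z$ has a positive smooth density $f$, and $c\,\Phi\le f\le C\Phi$. For every $s\ge1$ and $z\in\mathbb R^d$, each partial derivative of order at most $s$ of the function $(t,w)\mapsto f\{e^t(z+w)\}$, evaluated at $(0,0)$, is bounded in absolute value by $(2s)^{Cs}f(z)$.*

*Proof.* We use the conditionally Gaussian form of the LePage representation; see Samorodnitsky and Taqqu (1994, Chapter 3). Let $\{v_i\}$ be a Poisson process with intensity $\nu$, and put $\Sigma=\sum v_iv_i^T$. Almost surely the series converges and, by (C1), is nonsingular. The choice of $c_\alpha$ gives $Ee^{-\theta^T\Sigma\theta/2}=Ee^{i\theta^TZ}$. Hence $f=E\phi_\Sigma$, where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Fourier inversion shows that $E\phi_\Sigma(0)<\infty$.

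Suppose that $V$ is invertible and its columns are points of the process. Let $T$ be the sum of $|V^{-1}v_i|^2$ over the remaining points. Then
$$VV^T\le\Sigma\le(1+T)\,VV^T. \tag{A.2}$$
The multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4) states that the expectation of a nonnegative sum over such $V$ equals the $\nu^d$-integral of the expected summand, with the remaining points replaced by a Poisson process of intensity $\nu$. In that integral, by (A.1), $T$ is distributed as $\lambda(V)^{2/\alpha}$ times a fixed positive stable variable of index $\alpha/2$. In particular, $P(T\le\frac14)\ge c$ when $\lambda(V)\le1$.

If $T\le\frac14$, then (A.2) shows that $v^T\Sigma^{-1}v\ge\frac45$ for the columns of $V$, while $v^T\Sigma^{-1}v\le\frac14$ for all other points. So at most $d!$ matrices $V$ have $T\le\frac14$. For these, $\phi_\Sigma(z)\ge c|\det V|^{-1}$ whenever $|V^{-1}z|\le1$. The Mecke formula now gives $f\ge c\,\Phi$.

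For the upper bounds, let $t$ and $w$ be complex, with $|t|\le\frac1{10}$ and $|w|\le\|\Sigma^{-1}\|^{-1/2}$. The real part of $e^{2t}(z+w)^T\Sigma^{-1}(z+w)$ is then at least $\frac12z^T\Sigma^{-1}z-C$. By Cauchy's inequalities, derivatives of order at most $s$ of $\phi_\Sigma\{e^t(z+w)\}$ at $(0,0)$ are bounded by $C^ss!\,F_s(z)$, where
$$F_s(z)=\big(1+\|\Sigma^{-1}\|^{1/2}\big)^s\,\phi_{2\Sigma}(z).$$

As in the construction of an Auerbach basis, choose the columns of $V$ among the points so as to maximise $|\det V|$. The maximum exists, since only finitely many points lie outside any neighbourhood of 0. By Cramer's rule, all remaining points satisfy $|V^{-1}v_i|^2\le d$; call this property $\mathcal A$. By (A.1), (A.2) and the inequality $\eta(1+T)+y^2/\{4(1+T)\}\ge\eta^{1/2}y$, we have for any $\eta>0$
$$F_s(z)\le C^s\{1+\lambda(V)^{1/\alpha}\}^s\,|\det V|^{-1}\exp\{\eta(1+T)-\eta^{1/2}|V^{-1}z|\}.$$
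For fixed $V$, and a sufficiently small constant $\eta$, the exponential formula for Poisson processes gives
$$E(e^{\eta T};\mathcal A)=\exp\Big[\lambda(V)\Big\{-d^{-\alpha/2}+\int_0^{\sqrt d}(e^{\eta y^2}-1)\,\alpha y^{-1-\alpha}dy\Big\}\Big]\le e^{-c\lambda(V)}.$$
Summing over all $V$ with property $\mathcal A$ and applying the Mecke formula, we obtain
$$EF_s(z)\le C^s\int\{1+\lambda(V)^{1/\alpha}\}^s\,e^{-c\lambda(V)-c|V^{-1}z|}\,|\det V|^{-1}\,\nu^d(dV).$$

The substitution $V\mapsto LV$ shows that the integral of $|\det V|^{-1}$ over the set where $\max\{\lambda(V)^{1/\alpha},|V^{-1}z|\}\le L$ equals $L^{d(1+\alpha)}\Phi(z)$. Therefore
$$EF_s(z)\le C^s\,\Phi(z)\sum_{L\ge1}(1+L)^{s+d(1+\alpha)}\exp\{-c(L-1)^{\min(\alpha,1)}\}\le(2s)^{Cs}\,\Phi(z).$$
Since $F_s(z)\le F_s(0)$ and $\Phi(0)\le Cf(0)<\infty$, we may differentiate under the expectation. All the assertions follow. ∎

In particular, $\nabla\log f(z)$ and $z^T\nabla\log f(z)$ are bounded. Hence
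$$c\,f(z)\le f\{t(z+w)\}\le Cf(z)\qquad\text{for }\tfrac12\le t\le2,\ |w|\le2d . \tag{A.3}$$

### A.2 *Proof of Theorem 1*

By (3.3), $\delta>\alpha/2$ and $\delta(\alpha+k_*+1)>\alpha$. We may therefore fix $\gamma$ such that
$$\frac{\alpha-\delta}{\alpha+k_*}<\gamma<\min\Big(\frac12,\ \frac{\alpha}{\alpha+k_*+1}\Big). \tag{A.4}$$
Fix also $\vartheta\in(\delta/\alpha,1)$, and put $\chi(t)=P(|Y|^\delta>t)^\vartheta$. Then $t\chi(t)\le C$ and $\int_0^\infty\chi\le C$.

Suppose that $|\varphi|\le1$ and that $\varphi(Z)$ vanishes outside an event of probability $P_0$. The covariance of $\varphi(Z_0)$ and $\varphi(Z_j)$ is at most $\min\{P_0,4\alpha_{\rm mix}(j)\}$ in absolute value (Doukhan, 1994, Section 1.2.2). Bound this by $P_0$ for $j\le C\log n$, and by $P_0^\vartheta\{4\alpha_{\rm mix}(j)\}^{1-\vartheta}$ otherwise. For a sum over any subset of $\{1,\ldots,n\}$ this gives
$$\mathrm{Var}\Big\{\sum_i\varphi(Z_i)\Big\}\le\tau nP_0+n^{-3}P_0^\vartheta, \tag{A.5}$$
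with $\tau=C\log n\ge1$. Under (C4), (A.5) holds with $\tau=1+2A$.

Fix a cell $Q$. Let $P_Q$ and $E_Q$ refer to conditioning on $X\in Q$, and define $(U,W)$ from $(X,Y)$ as in Section 3.1. Let $a_0(u)$ be the median of $W$ given $U=u$. Put
$$M=nP(X\in Q),\qquad \bar w=E_Q|W|,\qquad e_Q=E_Q\{|W-\hat a(U)|-|W-a_0(U)|\},$$
where the data are held fixed in $e_Q$, and $\hat a=B=0$ if $N=0$. In Steps 1–3 we prove, for any $\gamma\in(0,\frac12)$, that
$$Ee_Q\le C\tau^2\,\bar w\,\min(1,M^{-\gamma})+Cn^{-1}. \tag{A.6}$$

*Step 1: Regularity within a cell.* For the cell (3.1), the density of $(U,Y/r(U))$ under $P_Q$ is a constant multiple of
$$2^{du_1}f\big\{2^{u_1}(x_0+u_2e_2+\cdots+u_pe_p,\ y)\big\}.$$
For the central cell it is a constant multiple of $f(2u-(1,\ldots,1),y)$. By the Lemma, derivatives in $u$ of order at most $s$ are bounded by $(2s)^{Cs}$ times the density itself. The conditional density $q(u|w)$ of $U$ given $W=w$ inherits this property, and it integrates to 1 over the unit cube. Hence
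$$c\le q(u|w)\le C,\qquad|\partial_u^{\,\iota}q(u|w)|\le(2s)^{Cs}\quad\text{for }|\iota|\le s. \tag{A.7}$$

Let $b_0=\sup_u|a_0(u)|$. Given $U=u$, the event $|W|\ge|a_0(u)|$ has probability at least $\frac12$. By (A.7), $P_Q(|W|\ge b_0)\ge c_0$ for a constant $c_0>0$, and so $b_0\le\bar w/c_0$.

We always have $0\le e_Q\le B+b_0$. Also $B\le\sum_i\xi_i$, where $\xi_i=|W_i|\,I(X_i\in Q)$, so that $EB\le M\bar w$. This proves (A.6) when $M$ is below any given constant. From now on we may assume that $M$, and hence $n$, is large.

Put $\sigma=\lceil(\log_2M)^{1/2}\rceil$ and $b_1=80\sigma\bar w$, so that $b_1\ge b_0$. Let $\Omega$ be the event that $M/20\le N\le2M$ and that at least $c_0M/2$ observations in the cell have $|W_i|\ge b_0$. By (A.5) and Chebyshev's inequality, $P(\Omega^c)\le C\tau/M$. On $\Omega$ we have $|s-\sigma|\le1$ and $\lceil N/s\rceil\le c_0M/2$, whence $B\ge b_0$. Now
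$$e_Q\le e_Q\,I(\Omega,\,B\le b_1)+2B\,I(B>b_1)+2b_1I(\Omega^c), \tag{A.8}$$
and the last term has expectation at most $C\sigma\tau\bar w/M$.

*Step 2: The first term in (A.8).* For nonrandom $s$ with $|s-\sigma|\le1$, define
$$G(u,t)=E_Q\{\mathrm{sgn}(t-W)\,q(u|W)\},\qquad \hat G_s(u,t)=\frac1M\sum_{i:\,X_i\in Q}\mathrm{sgn}(t-W_i)\,K_s(u,U_i).$$
Then $e_Q=\int\int_{a_0(u)}^{\hat a(u)}G(u,t)\,dt\,du$. On $\Omega$ the value $a_0(u)$ is a competitor in (3.2). So, for the $s$ actually used, $\int_{a_0(u)}^{\hat a(u)}\hat G_s(u,t)\,dt\le0$. Consequently
$$e_Q\,I(\Omega,\,B\le b_1)\le\sum_{s:\,|s-\sigma|\le1}\int_{-b_1}^{b_1}\|\hat G_s(\cdot,t)-G(\cdot,t)\|_2\,dt,$$
where the norm is that of $L^2[0,1]^p$.

The mean of $\hat G_s(\cdot,t)$ is the projection of $G(\cdot,t)$. Taylor expansion on each subcube, together with (A.7), bounds the norm of the bias by $(2s)^{Cs}2^{-s^2}=M^{-1+o(1)}$ as $M\to\infty$.

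The range of the projection has an orthonormal basis of $(s2^s)^p$ products of Legendre polynomials, each bounded by $(2s2^s)^{p/2}$. Applying (A.5) to each coefficient gives
$$E\|\hat G_s(\cdot,t)-E\hat G_s(\cdot,t)\|_2^2\le C(2s2^s)^{2p}\,\tau/M=\tau M^{-1+o(1)}.$$
Both bounds are uniform in $t$ and $Q$. Thus the first term in (A.8) has expectation at most $\tau^{1/2}\bar wM^{-1/2+o(1)}$.

*Step 3: The second term in (A.8).* If $N\ge M/20$ then $N/s\ge M/(40\sigma)$. For $t\ge b_1$, the number of $\xi_i$ exceeding $t$ has mean at most $M\bar w/t\le M/(80\sigma)$. Since $|W|\le|Y|^\delta$, (A.5) gives
$$P(B>t,\ N\ge M/20)\le C\sigma^2M^{-2}\{\tau M\,P_Q(|W|>t)+n^{-3}\chi(t)\}.$$
Using this bound at $t=b_1$ and integrating it over $t>b_1$, we find that
$$E(B;\ B>b_1,\ N\ge M/20)\le C\sigma^2\tau\bar w/M+Cn^{-3}.$$

It remains to treat the event $N<M/20$. For each $i$, choose two blocks of $\lfloor n/9\rfloor$ consecutive indices in $\{1,\ldots,n\}$, both on the same side of $i$, at distance at least $n/9$ from $i$ and from each other. Let $D_1$ and $D_2$ be the events that the respective blocks contain fewer than $M/20$ visits to $Q$. Each block has at least $M/10$ expected visits, so each of these events has probability at most $C\tau/M$. Both occur if $N<M/20$. By strong mixing,
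$$P(\xi_i>t,\ N<M/20)\le C\tau^2M^{-2}P(\xi_i>t)+\min\{P(\xi_i>t),\,2\alpha_{\rm mix}(\lceil n/9\rceil)\}.$$
The minimum is at most $Ce^{-cn}\chi(t)$. Integrating over $t$ and summing over $i$ gives
$$E(B;\ N<M/20)\le C\tau^2\bar w/M+Cne^{-cn}.$$
This completes the proof of (A.6).

*Step 4: Summation over cells.* Let $\pi(x)$ be the probability that $X$ falls in the cell containing $x$. The conditional excess risk given $X=x$ is nonnegative, and on the original scale it is $r(u)^\delta\le4$ times its value on the scale of $W$. Hence $\mathcal E(\hat\mu)\le4\sum_QP(X\in Q)\,e_Q$, and (A.6) yields
$$E\,\mathcal E(\hat\mu)\le C\tau^2E\big[|Y|^\delta\min\{1,(n\pi(X))^{-\gamma}\}\big]+Cn^{-1}. \tag{A.9}$$

For $R=1,2,4,\ldots$, let $\mathcal H_R=\{z:R\le1+|z|<2R\}$. We claim that
$$E\{\pi(X)^{-\gamma};\ Z\in\mathcal H_R\}\le CR^{-\alpha+(\alpha+k_*)\gamma}. \tag{A.10}$$
Given (A.10), the expectation on the right of (A.9) is at most
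$$C\sum_RR^{\delta-\alpha}\min\{1,(R^{\alpha+k_*}/n)^\gamma\}.$$
By (A.4), the terms increase geometrically up to $R\approx n^{1/(\alpha+k_*)}$ and decrease geometrically thereafter. The sum is therefore at most $Cn^{-(\alpha-\delta)/(\alpha+k_*)}$, which proves the theorem.

Put $\beta=1-\gamma$. The left side of (A.10) is at most $\sum_QP(X\in Q,Z\in\mathcal H_R)^\beta$. Only $O(R^{p-1})$ terms are nonzero, so Hölder's inequality bounds the sum by $CR^{(p-1)\gamma-\alpha\beta}$. This proves (A.10) when $k\ge p-1$.

*Step 5: Proof of (A.10) when $k<p-1$.* We first show that
$$\pi(x)\ge c\,(1+|z|)\,f(z)\qquad\text{for all }z=(x,y). \tag{A.11}$$
If $1\le t\le1+(1+|x|)^{-1}$ and $|w|\le1$, then $(x,ty+w)$ lies within distance 2 of $tz$. By (A.3), $f(x,\cdot)\ge cf(z)$ on an interval of length at least $1+|y|/(1+|x|)$. So the density $f_X$ of $X$ satisfies
$$f_X(x)\ge cf(z)\{1+|y|/(1+|x|)\}.$$
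Integrating (A.3) over the last coordinate shows that $f_X$ varies by a bounded factor on each cell. Hence $\pi(x)\ge c(1+|x|)f_X(x)$, and (A.11) follows. It now suffices to prove that
$$\int_{1+|z|\ge R}f(z)^\beta\,dz\le CR^{-\zeta},\qquad\zeta=\alpha\beta-(k+1)\gamma. \tag{A.12}$$
Note that $\zeta>0$ by (A.4).

If $\lambda(V)\le1$ then $\|V^{-1}\|\le C$, so every column of $V$ has length at least some constant $c\in(0,1)$. Partition $\{|v|\ge c\}$ into classes $E$, each with a size $\ell(E)$. One class is $\{c\le|v|<1\}$, with size 1. The others are
$$\{v:2^l\le|v|<2^{l+1},\ v/|v|\in D\},\qquad l\ge0,\ D\in\mathcal D_l,$$
with size $2^{l+1}$ and $\nu$-measure at most $C2^{-l\alpha}\Gamma(D)$. By Hölder's inequality and (C3),
$$\sum_{D\in\mathcal D_l}\Gamma(D)^\beta\le\Gamma(\mathbb S)^{1-2\gamma}\Big\{\sum_{D\in\mathcal D_l}\Gamma(D)^{1/2}\Big\}^{2\gamma}\le A\,2^{lk\gamma}.$$
It follows that
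$$\sum_{E:\,\ell(E)=2^l}\nu(E)^\beta\ell(E)^\gamma\le C2^{-l\zeta}\qquad\text{for }l\ge0. \tag{A.13}$$

For each product $E_1\times\cdots\times E_d$ that contains a matrix with $\lambda\le1$, fix one such matrix $V_0$. Let $V$ be any other. Corresponding columns satisfy $v=tv_0+w$ with $\frac12\le t\le2$ and $|w|\le C$. Hence $\|V_0^{-1}V\|\le C$, and by symmetry $\|V^{-1}V_0\|\le C$. The Lemma now gives
$$f(z)\le C\sum_{E_1,\ldots,E_d}|\det V_0|^{-1}\,I(|V_0^{-1}z|\le C)\prod_i\nu(E_i).$$
The ellipsoid in the indicator has volume $C|\det V_0|$, and $|\det V_0|\le\prod_i\ell(E_i)$. It meets $\{1+|z|\ge R\}$ only if $\max_i\ell(E_i)\ge cR$. Since $y\mapsto y^\beta$ is subadditive, the integral in (A.12) is at most
$$C\sum_{\max_i\ell(E_i)\ge cR}\ \prod_i\nu(E_i)^\beta\ell(E_i)^\gamma\le CR^{-\zeta},$$
by (A.13). ∎

### A.3 *Proof of Theorem 2*

The classes $\mathcal P_k(A)$ increase with $k$, so we may assume that $k\le p-1$. We use Assouad's method; see Tsybakov (2009, Chapter 2). In this section and the next, superscripts in parentheses denote coordinates, and $e$ denotes the second coordinate vector.

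*Step 1: A family of series.* For $0<h\le\frac16$, let $L=\lceil h^{-k/(p-1)}/6\rceil$ and $J=L^{p-1}$. Then $ch^{-k}\le J\le Ch^{-k}$ and $3Lh\le1$.

Let $x_{10},\ldots,x_{J0}$ be the vectors in $\mathbb R^p$ whose first coordinate is 1 and whose other coordinates belong to $\{2+(3l-2)h:1\le l\le L\}$. Put $x_{ji}=x_{j0}+ihe$ for $i=0,\pm1$. These $3J$ vectors are $h$-separated in the maximum norm, and all their coordinates after the first lie in $[2,3]$.

For $\omega\in\{-1,1\}^J$, define patterns in $\mathbb R^{p+m}$ by
$$c_{ji}=\big(x_{ji},0,\ldots,0,(-1)^i\omega_j\big).$$
Thus each central pattern has two close neighbours that end with the opposite sign. Let
$$\xi_t=\eta_t+\sum_{j=1}^J\sum_{i=-1}^1\Big(\frac{2-|i|}{J}\Big)^{1/\alpha}\varepsilon_{tji}\,c_{ji},\qquad Y_t=\sum_{l=1}^{p+m}\xi^{(l)}_{t-l+1}.$$
Here the $\varepsilon_{tji}$ and the coordinates of the vectors $\eta_t$ are independent, each with characteristic function $\exp(-|\theta|^\alpha)$. Let $P_\omega$ be the law of this series.

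We can write $Z=\sum_\kappa r_\kappa z_\kappa$, a finite sum with one term for each of these independent variables that contributes to $Z$. The $r_\kappa$ are independent symmetric stable variables, and the sum of the $\alpha$th powers of their scales is at most $C$. Each $z_\kappa=(x_\kappa,y_\kappa)$ is either a coordinate vector or is read off from a shifted pattern, and $1\le|z_\kappa|_\infty\le3$.

In $Z_t$, the shocks $\varepsilon$ at time $t-p-m+1$ give the vectors $(x_{ji},(-1)^i\omega_j)$. Call these terms *aligned*. Every other term satisfies
$$x_\kappa^{(1)}=0\quad\text{or}\quad|x_\kappa^{(2)}|\le\tfrac32|x_\kappa^{(1)}|. \tag{A.14}$$
This is clear for coordinate vectors, and later shocks have $x_\kappa^{(1)}=0$. For earlier shocks, $x_\kappa^{(1)}$ and $x_\kappa^{(2)}$ are consecutive entries of a sequence consisting of numbers in $[2,3]$, then $m-1$ zeros, then $\pm1$, then zeros.

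We check that $P_\omega\in\mathcal P_k(A_0)$, with $A_0$ independent of $h$ and $\omega$. The total spectral mass is bounded, and the $\eta_t$ supply the lower bound in (C1). The process $\{Z_t\}$ is $2(p+m)$-dependent, which gives (C2) and (C4).

For $0<\epsilon\le1$, the $x_{ji}$ can be covered by $C\epsilon^{-k}$ sets of diameter $\epsilon$. If $\epsilon\le h$, this holds because $J\le Ch^{-k}$. If $\epsilon>h$, it holds because they lie in a $(p-1)$-dimensional cube of side $3Lh$, and $(Lh/\epsilon)^{p-1}\le J(h/\epsilon)^k$. The support of $\Gamma$ consists of the points $\pm z_\kappa/|z_\kappa|$, which lie in boundedly many uniformly Lipschitz images of $\{x_{ji}\}$. This gives (C3).

*Step 2: Neighbouring models are close.* Let $\omega$ and $\omega'$ differ only in coordinate $j$. Write the corresponding characteristic functions of $\xi_t$ as $e^{-\psi}$ and $e^{-\psi'}$. With $v_\pm=(x_{j0},0,\ldots,0,\pm1)$, we have $\psi-\psi'=\pm J^{-1}(D_+-D_-)$, where
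$$\begin{aligned}D_\pm(\theta)&=|\theta^T(v_\pm+he)|^\alpha+|\theta^T(v_\pm-he)|^\alpha-2|\theta^Tv_\pm|^\alpha\\&=c_\alpha'\int_{\mathbb R}e^{ir\theta^Tv_\pm}\{2-2\cos(rh\,\theta^Te)\}\,|r|^{-1-\alpha}\,dr\end{aligned}$$
and $c'_\alpha$ depends only on $\alpha$.

Let $f_0$ and $\hat f_0$ be the density and characteristic function of $\eta_t$. The second derivatives of $f_0$ are integrable, for example by the Lemma, whose proof applies in any dimension. The product $D_\pm\hat f_0$ is the Fourier transform of an integral of translates of $2f_0-f_0(\cdot+rhe)-f_0(\cdot-rhe)$. That integral has $L^1$ norm at most
$$C\int\min(1,r^2h^2)\,|r|^{-1-\alpha}\,dr\le Ch^\alpha .$$
Moreover
$$e^{-\psi}-e^{-\psi'}=(\psi'-\psi)\int_0^1e^{-(1-u)\psi-u\psi'}du,$$
and the integrand is $\hat f_0$ times a characteristic function. Hence the two laws of $\xi_t$ are within $Ch^\alpha/J$ in total variation. The data are a fixed function of at most $n+2(p+m)$ independent vectors $\xi_t$. So the total variation distance between the two laws of the data is at most
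$$Cnh^{\alpha+k}. \tag{A.15}$$

*Step 3: Wrong signs are costly.* Let $K\ge2$ be a constant to be chosen; until it is chosen, $c$ and $C$ do not depend on it. Put $S=5(K+1)/h$, and define the tubes
$$T_j=\{rx_{j0}+w:\ S\le r\le2S,\ |w|_\infty\le1\},\qquad T=\bigcup_jT_j .$$

Suppose that $x\in T_j$ and that $|x-r'x_\kappa|_\infty\le K$ for some real $r'$. Then $\kappa$ is the aligned term $(j,0)$. To see this, note that for some $r\in[S,2S]$,
$$|r'x_\kappa-rx_{j0}|_\infty\le K+1\le r/30 .$$
This is incompatible with (A.14), so $\kappa$ is aligned. Comparing first coordinates gives $|r-r'|\le K+1$. Therefore $r|x_\kappa-x_{j0}|_\infty\le4(K+1)<Sh$, which forces $x_\kappa=x_{j0}$. In particular, different tubes are at least $K-1$ apart in the maximum norm.

Let $F$ be the event that $|Z-r_\kappa z_\kappa|_\infty>K$ for every $\kappa$, and put $b=K^{-1/2}S$. By independence, the probability that $F$ occurs and some $|r_\kappa|$ exceeds $b$ is at most $Cb^{-\alpha}K^{-\alpha}$. If $X\in T$ then $|Z|\ge S/2$. By Chebyshev's inequality for the symmetric truncated variables, the probability that $X\in T$ and no $|r_\kappa|$ exceeds $b$ is at most $Cb^{2-\alpha}S^{-2}$. Thus
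$$P(X\in T)\le CS^{-\alpha},\qquad P(F,\,X\in T)\le C\epsilon_KS^{-\alpha}, \tag{A.16}$$
where $\epsilon_K=K^{-\alpha/2}+K^{-(2-\alpha)/2}$.

On $F^c\cap\{X\in T_j\}$, the vector $Z$ is within $K$ of a multiple of $(x_{j0},\omega_j)$ in the maximum norm. There $|Y-\omega_jX^{(1)}|\le2K$, and so
$$\big|Y^{\langle\delta\rangle}-\omega_j(X^{(1)})^\delta\big|\le CKS^{\delta-1}\le ChS^\delta. \tag{A.17}$$

Let $\Lambda_j$ be the law of $rx_{j0}+w$, where $r$ and $w$ are independent and uniform on $[S,2S]$ and $[-1,1]^p$. It does not depend on $\omega$. The coefficient of the aligned term $(j,0)$ has density at least $cJ^{-1}S^{-1-\alpha}$ on $[S,2S]$. The rest of $X$ is the sum of the contribution of the $\eta_t$, which has a fixed positive continuous density, and an independent, uniformly tight vector. It therefore has density at least $c$ on $[-1,1]^p$. Since the tubes are disjoint,
$$P_\omega(X\in\cdot\,)\ge cS^{-\alpha}J^{-1}\sum_j\Lambda_j(\cdot). \tag{A.18}$$

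Given any predictor $g$, define $g_*$ as follows. Outside $T$, let $g_*=g$. On $T_j$, obtain $g_*(x)^{\langle\delta\rangle}$ by moving $g(x)^{\langle\delta\rangle}$ towards $\omega_j(x^{(1)})^\delta$ through the distance
$$\Delta(x)=\min\big\{(S/2)^\delta,\ |g(x)^{\langle\delta\rangle}-\omega_j(x^{(1)})^\delta|\big\}.$$
When $X\in T$, the loss of $g$ minus that of $g_*$ is at least $-\Delta(X)$. On $F^c$ it is at least $\Delta(X)-ChS^\delta$, by (A.17). Also $\Delta(x)=(S/2)^\delta$ whenever $x\in T_j$ and $\omega_jg(x)\le0$.

The risk of $g_*$ is no smaller than that of $\mu$. So (A.16) and (A.18) give, under $P_\omega$,
$$\mathcal E(g)\ge S^{\delta-\alpha}\{c\,d_\omega(g)-C\epsilon_K-Ch\},\qquad d_\omega(g)=J^{-1}\sum_j\Lambda_j\{x:\omega_jg(x)\le0\}.$$
Now fix $K$ sufficiently large. For all sufficiently small $h$ and every data-based predictor $\hat g$,
$$2^{-J}\sum_\omega E_\omega d_\omega(\hat g)\ge\tfrac14\quad\text{implies}\quad\max_\omega E_\omega\mathcal E(\hat g)\ge ch^{\alpha-\delta}. \tag{A.19}$$

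*Step 4: Conclusion.* Take $h=c_1n^{-1/(\alpha+k)}$, with $c_1$ so small that (A.15) is at most $\frac12$. If $\omega$ and $\omega'$ differ only in coordinate $j$, then for every $x$,
$$P_\omega\{\omega_j\hat g(x)\le0\}+P_{\omega'}\{\omega'_j\hat g(x)\le0\}\ge\tfrac12 .$$
Integrating with respect to $\Lambda_j$, and averaging over $j$ and $\omega$, verifies the hypothesis of (A.19). This proves the lower bound. The final assertion of the theorem follows from Theorem 1. ∎

### A.4 *Proof of Theorem 3*

Again we may assume that $k\le p-1$. Use the same family of series, with $K>2H+1$. Any point is then within distance $H$ of at most one tube. Under $\Lambda_j$ the first coordinate has density at most $S^{-1}$. Hence, for small $h$,
$$\sum_j\Lambda_j\{x:|x-X_i|\le H\}\le2HS^{-1}\,I(|X_i|\ge S/2).$$
Taking expectations and summing over $i$, we find that
$$E_\omega d_\omega(\hat g)\ge d_\omega(g_0)-CnJ^{-1}S^{-1-\alpha}\ge d_\omega(g_0)-Cnh^{\alpha+k+1}.$$
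Since $g_0$ is nonrandom, the average of $d_\omega(g_0)$ over $\omega$ is at least $\frac12$. Take $h=c_2n^{-1/(\alpha+k+1)}$ with $c_2$ small, and apply (A.19). ∎
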